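\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PG}{\mathrm{PG}}

\title{A Projected Gradient Method with Properly Efficient Limits for Quasiconvex Uncertain Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertain multiobjective optimization problem is often solved through its objective-wise worst-case counterpart. For finitely many scenarios and convex objectives, Kumar, Mahato and Ghosh gave a projected gradient method whose iterates converge to a weak Pareto optimal solution of this counterpart. In this article a projected gradient method is constructed for an arbitrary compact uncertainty set and for worst-case objectives that are only quasiconvex. Under a compactness condition in the objective space, its iterates converge to a \emph{properly} Pareto optimal solution, with an explicit bound on the trade-offs. All objective values come within $\varepsilon$ of their limits after $O(\varepsilon^{-2})$ worst-case evaluations, up to logarithmic factors, and the exponent $2$ is optimal. With suitable parameters the cost is $O(\varepsilon^{-2-\delta})$ with a constant polynomial in the number of objectives. These bounds do not involve the dimension or the number of scenarios. Examples show that the earlier method has neither a Pareto optimal limit in general, nor any limit when convexity is required only of the worst-case objectives.
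\end{abstract}

\section{Introduction}
Decisions in engineering and management are usually judged by several criteria, and they are made before the data are known exactly. Consider a plant that chooses a production plan so as to keep down both the cost and the emissions per unit of output. Prices and yields vary over intervals, so there are infinitely many scenarios. The criteria are ratios, so they are quasiconvex rather than convex. A plan is also of little use if its emissions could be reduced at no extra cost, although such a plan may be weakly Pareto optimal. This article deals with these three features together.

The model is the uncertain multiobjective optimization problem
\begin{equation}\label{PU}
P(U):\qquad \Big\{\min_{x\in D}\ h(x,\xi)=\big(h_1(x,\xi),\ldots,h_m(x,\xi)\big)\ :\ \xi\in U\Big\}.
\end{equation}
Following Kuroiwa and Lee \cite{KL} and Ehrgott et al.\ \cite{EIS}, it is replaced by the objective-wise worst-case counterpart
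\begin{equation}\label{OWC}
OWC_{P(U)}:\qquad \min_{x\in D}\ H(x)=(H_1(x),\ldots,H_m(x)),\qquad H_j(x)=\max_{\xi\in U}h_j(x,\xi).
\end{equation}
This problem is nonsmooth even when $h$ is smooth.

For smooth deterministic problems, the projected gradient method is due to Gra\~na Drummond and Iusem \cite{DI}. Fukuda and Gra\~na Drummond \cite{FD} proved its full convergence to a weakly efficient point in the convex case. Bello Cruz et al.\ \cite{BLM,BBBC} obtained convergence to a stationary point for quasiconvex objectives; this point is weakly efficient under pseudoconvexity. For nonsmooth quasiconvex problems, the proximal methods of \cite{APO,PAVO} converge to critical points, and that of \cite{PAVO} converges to a weak Pareto point if its nonconvex subproblems are solved globally with vanishing regularization. Cruz Neto et al.\ \cite{CSFL} and Zhao et al.\ \cite{ZKYY} obtained Pareto optimal limits for quasiconvex subgradient methods. To our knowledge, these two results rest on further hypotheses, such as the existence of a point dominating the nonmonotone iterates, and they give neither proper efficiency nor a complexity bound. Rates for convex problems, as in \cite{TFY,MIY}, are usually stated for merit functions that vanish at every weak Pareto point.

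For the uncertain problem, Kumar, Mahato and Ghosh \cite{KMG} combined a direction-finding subproblem containing all scenarios with an Armijo rule. Their main result \cite[Theorem 3.5]{KMG} asserts convergence to a weak Pareto optimal solution when $U$ is finite, the objectives are convex, and the following completeness condition holds:
\begin{enumerate}
\item[(C)] every componentwise nonincreasing sequence in $H(D)$ is bounded below by a point of $H(D)$.
\end{enumerate}
They leave infinite uncertainty sets open. The recent conjugate gradient methods of Kumar and Dagar \cite{KD} also require a finite $U$. They yield a critical accumulation point, which is weakly efficient in the convex case.

The present article improves \cite[Theorem 3.5]{KMG} as follows. Throughout, $U$ is any compact set and each $H_j$ is only quasiconvex.
\begin{enumerate}[(i)]
\item The iterates converge to a properly Pareto optimal solution with an explicit trade-off bound (Theorem \ref{main}). The hypothesis is a compactness condition (A), which holds, for instance, whenever $D$ is compact.
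\item Accuracy $\varepsilon$, in each objective and in a gap that vanishes only at Pareto optimal points, costs $O(\varepsilon^{-2})$ evaluations up to logarithms (Theorem \ref{rate}). The exponent is optimal (Proposition \ref{lower}).
\item Under (C) alone, properly Pareto optimal points need not exist. A variant of the method then still converges to a weak Pareto optimal solution (Theorem \ref{weak}), so every problem covered in \cite{KMG} remains covered.
\end{enumerate}
If the scenario functions are pseudoconvex, or if the $H_j$ are convex, the method uses only projections and the values and gradients of worst-case scenarios. For general quasiconvex $H_j$ it also needs a normal to a level set wherever that gradient vanishes, as is usual in quasiconvex minimization \cite{Kiw}.

For convex objectives, a properly efficient limit is easy to obtain. One minimizes a positive weighted sum, or runs a vector descent method for a dilated ordering cone. Both devices add objectives together, and addition destroys quasiconvexity (Example \ref{exratio}). Here a dilated cone is used only to choose target values, while the gradient steps act on one objective at a time. The cone is narrowed at every stage by a summable amount. This forces the targets to converge at a prescribed speed, which in turn makes it possible to follow them with a Fej\'er monotone sequence.

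Several ingredients are classical. Dilated cones are due to Henig \cite{Hen}, and descent along nested cones is the Bishop--Phelps--Ekeland argument \cite{Eke}. Normalized steps for quasiconvex problems are studied in \cite{Kiw,CS}. Approximate feasibility tests for target vectors correspond to the gap problem of Papadimitriou and Yannakakis \cite{PY}.

Section \ref{s2} collects definitions and assumptions. In Section \ref{s3}, the direction, the step length and the targets are developed in Subsections \ref{sdir}--\ref{strial}, the algorithm is stated in Subsection \ref{algo}, and it is analysed in Subsection \ref{sconv}. Section \ref{s4} compares it with earlier methods on examples, and Section \ref{s5} concludes.

\section{Basic concepts in uncertain and deterministic multiobjective optimization}\label{s2}
For $a,b\in\R^m$, the relations $a\le b$ and $a<b$ are meant in every component. Write $\R^m_+=\{a:a\ge0\}$, $\one=(1,\ldots,1)$ and $s(a)=a_1+\cdots+a_m$. The Euclidean norm is $\|\cdot\|$, and $\mathrm{Proj}_D$ is the projection onto $D$.

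\medskip\noindent\textbf{Standing assumptions.} The set $D\subset\R^n$ is nonempty, closed and convex, and lies in an open convex set $O$. The set $U$ is nonempty and compact. The maps $h_j$ and $\nabla_xh_j$ are continuous on $O\times U$. Each $H_j$ is quasiconvex on $O$, that is, its sublevel sets are convex.

\medskip
The last condition holds if all $h_j(\cdot,\xi)$ are quasiconvex, but this is not required. A differentiable $f$ is pseudoconvex if $\nabla f(z)^T(w-z)\ge0$ implies $f(w)\ge f(z)$. Such functions are quasiconvex.

\begin{dfn}
A point $x^*\in D$ is called
\begin{enumerate}[(i)]
\item weak Pareto optimal if no $x\in D$ satisfies $H(x)<H(x^*)$;
\item Pareto optimal if $x\in D$ and $H(x)\le H(x^*)$ imply $H(x)=H(x^*)$;
\item properly Pareto optimal with trade-off bound $T$ (Geoffrion \cite{Geo}) if it is Pareto optimal and, whenever $x\in D$ and $H_i(x)<H_i(x^*)$, there is $j$ with $H_j(x)>H_j(x^*)$ and
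\[H_i(x^*)-H_i(x)\le T\,\big(H_j(x)-H_j(x^*)\big).\]
\end{enumerate}
\end{dfn}
Failure of Pareto optimality is measured by Benson's gap \cite{Ben},
\[\Gamma(x)=\sup\{s(H(x)-H(y)):\ y\in D,\ H(y)\le H(x)\},\]
which is zero exactly at the Pareto optimal points.

\begin{dfn}[Ehrgott et al.\ \cite{EIS}]
A point $x^*\in D$ is robust weakly efficient for $P(U)$ if no $x\in D\setminus\{x^*\}$ satisfies $h(x,U)\subset h(x^*,U)-\operatorname{int}\R^m_+$. It is robust efficient if the same holds with $\R^m_+\setminus\{0\}$ in place of $\operatorname{int}\R^m_+$.
\end{dfn}
The first inclusion gives $H(x)<H(x^*)$, so weak Pareto optimal points are robust weakly efficient. Suppose in addition that $H(x)\in h(x,U)$ for all $x$, as happens when the objectives have independent uncertain parameters. Then the second inclusion gives $H(x)\le H(x^*)$ and $H(x)\neq H(x^*)$, so Pareto optimal points are robust efficient.

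For $0\le\gamma\le 1/(2m)$, consider the closed convex cone
\begin{equation}\label{cone}
C_\gamma=\{a-\gamma s(a)\one:\ a\ge0\}=\{e\in\R^m:\ (1-m\gamma)e_j+\gamma s(e)\ge0\ \text{for all }j\}.
\end{equation}
The two descriptions agree because $e=a-\gamma s(a)\one$ is equivalent to $a=e+\frac{\gamma}{1-m\gamma}s(e)\one$.

\begin{lem}\label{lcone}
Let $0\le\gamma'\le\gamma\le1/(2m)$.
\begin{enumerate}[(a)]
\item If $e=a-\gamma s(a)\one$ with $a\ge0$, then $s(e)\le s(a)\le2s(e)$, $\ e\ge-\gamma s(a)\one$ and $\|e\|_\infty\le s(a)$.
\item $\R^m_+=C_0\subset C_{\gamma'}\subset C_\gamma$.
\item Let $\gamma>0$ and $x^*\in D$. If no $x\in D$ satisfies $H(x^*)-H(x)\in C_\gamma\setminus\{0\}$, then $x^*$ is properly Pareto optimal with trade-off bound $1/\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $s(e)=(1-m\gamma)s(a)$ and $0\le a_j\le s(a)$. Part (b) holds because $s\ge0$ on $C_{\gamma'}$ and $\gamma/(1-m\gamma)$ increases with $\gamma$.

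In (c), Pareto optimality follows from (b). Let $e=H(x^*)-H(x)$ have $e_i>0$, and let $e_j=-\ell$ be its least component. Since $e\notin C_\gamma$, we have $\ell>0$ and $\gamma s(e)<(1-m\gamma)\ell$. Hence $e_i\le s(e)+(m-1)\ell<\ell/\gamma$.
\end{proof}

Given a starting point $x^0\in D$ and $\gamma_0\in(0,1/(2m)]$, the main theorem assumes:
\begin{enumerate}
\item[(A)] the set $Y_0=(H(D)+\R^m_+)\cap(H(x^0)-C_{\gamma_0})$ is compact.
\end{enumerate}

\begin{remark}\label{remA}
By Lemma \ref{lcone}(a), condition (A) holds for all $x^0$ and $\gamma_0$ if $H$ is bounded below on $D$ and $H(D)+\R^m_+$ is closed. This includes every compact $D$, and it allows unbounded solution sets.

If $H$ is convex and $\{x\in D:H(x)\le H(x^0)\}$ is bounded, then (A) holds for all small $\gamma_0$. Indeed, the sets $X_\gamma=\{x\in D:H(x^0)-H(x)\in C_\gamma\}$ are closed and convex, contain $x^0$, and decrease to that level set as $\gamma\downarrow0$. For small $\gamma$ they therefore miss a fixed large sphere about $x^0$, and so are compact. Finally, $Y_0=(H(X_{\gamma_0})+\R^m_+)\cap(H(x^0)-C_{\gamma_0})$.

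Condition (C) cannot take the place of (A). For $D=\R$ and $H(x)=(x,-x-x^3)$, both objectives are pseudoconvex and (C) holds, but no point is properly Pareto optimal.
\end{remark}

To avoid assuming that any constant of the problem is known, let $D_M$, for $M\ge1$, be the set of $y\in D$ such that
\begin{equation}\label{DM}
\begin{gathered}
\|y-x^0\|\le M,\qquad 2s(H(x^0)-H(y))\le M,\\
w\in O\ \text{ and }\ H(w)\le H(y)+M\|w-y\|\one\quad\text{whenever }\|w-y\|\le1/M.
\end{gathered}
\end{equation}
These sets increase with $M$. The gradients $\nabla_xh_j$ are bounded on compact subsets of $O\times U$, so every compact subset of $D$ lies in $D_M$ for all large $M$.

\section{A projected gradient method for $OWC_{P(U)}$}\label{s3}

\subsection{A direction from one worst-case scenario}\label{sdir}
For $z\in D$, let $N_j(z)$ be the set of unit vectors $u$ such that
\[u^T(w-z)\le0\quad\text{for all }w\in O\text{ with }H_j(w)<H_j(z).\]

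\begin{lem}\label{ldir}
The set $N_j(z)$ is nonempty. Let $\xi\in U$ satisfy $h_j(z,\xi)=H_j(z)$, and put $g=\nabla_xh_j(z,\xi)$.
\begin{enumerate}[(a)]
\item If $g\ne0$, then $g/\|g\|\in N_j(z)$.
\item If $g=0$, and $h_j(\cdot,\xi)$ is pseudoconvex or $H_j$ is convex on $O$, then every unit vector belongs to $N_j(z)$.
\end{enumerate}
\end{lem}
\begin{proof}
The set $\{w\in O:H_j(w)<H_j(z)\}$ is convex and does not contain $z$. It is either empty or can be separated from $z$, so $N_j(z)\neq\emptyset$. For $w$ in this set and $0<t\le1$,
\begin{equation}\label{touch}
h_j(z+t(w-z),\xi)-h_j(z,\xi)\le H_j(z+t(w-z))-H_j(z)\le0.
\end{equation}
Dividing by $t$ and letting $t\downarrow0$ proves (a).

For (b), it suffices to show that no such $w$ exists. If $h_j(\cdot,\xi)$ is pseudoconvex, then $H_j(w)\ge h_j(w,\xi)\ge h_j(z,\xi)=H_j(z)$, a contradiction. If $H_j$ is convex, the middle term of \eqref{touch} is at most $t(H_j(w)-H_j(z))$. This gives $g^T(w-z)<0$, which is impossible.
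\end{proof}

An \emph{evaluation} at $z$ means computing $H(z)$ and at most one vector from one of the sets $N_j(z)$.

\subsection{The step length and the inner iteration}\label{sstep}
Let $w^0\in D$, a target $c\in\R^m$, a tolerance $\tau\in(0,1]$ and $M\ge1$ be given. Put
\[\alpha=\tau/M,\qquad L=\lfloor M^2/\alpha^2\rfloor.\]
The run $\PG(w^0;c,\tau,M)$ does the following for $l=0,1,\ldots,L$. If $H(w^l)\le c+\tau\one$, it returns $w^l$ and \emph{succeeds}. Otherwise, if $l=L$, it returns $w^L$ and \emph{fails}. In the remaining case it chooses $j$ with $H_j(w^l)>c_j+\tau$ and $u^l\in N_j(w^l)$, and sets
\begin{equation}\label{step}
w^{l+1}=\mathrm{Proj}_D(w^l-\alpha u^l).
\end{equation}
A run uses at most $L+1\le 2M^4/\tau^2$ evaluations, and fewer projections.

\begin{lem}\label{lpg}
Let $y\in D_M$ and $H(y)\le c$. Then the point returned by $\PG(w^0;c,\tau,M)$ is no farther from $y$ than $w^0$ is. If $\|w^0-y\|\le M$, the run succeeds.
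\end{lem}
\begin{proof}
At any step, \eqref{DM} gives $H_j(y+\alpha u^l)\le c_j+\tau<H_j(w^l)$. By the definition of $N_j(w^l)$, it follows that $(u^l)^T(w^l-y)\ge\alpha$. Since the projection is nonexpansive,
\[\|w^{l+1}-y\|^2\le\|w^l-y\|^2-2\alpha(u^l)^T(w^l-y)+\alpha^2\le\|w^l-y\|^2-\alpha^2.\]
This proves the first claim. If the run fails, the same estimate applies to one further step from $w^L$. Hence $\|w^0-y\|^2\ge(L+1)\alpha^2>M^2$.
\end{proof}

\subsection{Trial decrements of the objective vector}\label{strial}
Fix $\gamma_0\in(0,1/(2m)]$, $B\ge2$, $M\ge1$ and an integer $k_0\ge0$. The simplest choice is $B=2$, $M=1$, $k_0=0$. For $k\ge1$, put
\begin{equation}\label{par}
\begin{gathered}
\varepsilon_k=B^{-k},\qquad M_k=Mk,\qquad q_k=\begin{cases}1,&k\le k_0,\\ mk^2,&k>k_0,\end{cases}\\
\gamma_k=\frac{\gamma_{k-1}}{(1+2/q_k)(1+m/q_k)},\qquad \tau_k=\frac{\gamma_k\varepsilon_k}{q_k}.
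\end{gathered}
\end{equation}
Let $\rho=3m+3$. The denominator in the formula for $\gamma_k$ is always at most $\rho$, and it is at most $\exp(3/k^2)$ for $k>k_0$. Since $\sum_k3/k^2<5$,
\begin{equation}\label{gstar}
\gamma_k\ge\gamma_0\rho^{-k},\qquad \gamma_k\downarrow\gamma_*\ge\gamma_0\rho^{-k_0}\exp(-5)>0.
\end{equation}
Let $G_k$ be the finite set of all vectors
\begin{equation}\label{Gk}
d=\frac{r}{q_k+m}\,\nu-\gamma_k\Big(1+\frac1{q_k}\Big)r\,\one,
\end{equation}
where $\nu$ is a vector of nonnegative integers with $s(\nu)=q_k$, and $r=\varepsilon_k(1+1/q_k)^i\le M_k$ for an integer $i\ge0$. The next lemma shows that these vectors detect every substantial decrement in $C_{\gamma_k}$, and that they produce only decrements in the slightly larger cone $C_{\gamma_{k-1}}$.

\begin{lem}\label{ltrial}
Let $k\ge1$.
\begin{enumerate}[(a)]
\item If $a\ge0$ and $\varepsilon_k\le s(a)\le M_k$, then $a-\gamma_ks(a)\one\ge d$ for some $d\in G_k$.
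\item If $d\in G_k$ and $e\ge d-\tau_k\one$, then $e\in C_{\gamma_{k-1}}$ and $s(e)\ge\varepsilon_k/(2m+2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $q=q_k$.

(a) Choose an admissible $r$ with $r\le s(a)<(1+1/q)r$, and put $t=r/(q+m)$. Then $\sum_j\lfloor a_j/t\rfloor\ge s(a)/t-m\ge q$. Hence there is a nonnegative integer vector $\nu$ with $s(\nu)=q$ and $t\nu\le a$. The corresponding vector \eqref{Gk} has the required property.

(b) Let $d$ be given by \eqref{Gk} and put $a=r\nu/(q+m)$, so that $r=(1+m/q)s(a)$. Since $\tau_k\le\gamma_kr/q$,
\[e\ge a-\gamma_k(1+2/q)r\one=a-\gamma_{k-1}s(a)\one.\]
Thus $e\in C_{\gamma_{k-1}}+\R^m_+=C_{\gamma_{k-1}}$, and $s(e)\ge s(a)/2\ge\varepsilon_k/(2m+2)$.
\end{proof}

\subsection{Algorithm (projected gradient algorithm with narrowing cones)}\label{algo}
\begin{enumerate}[{Step} 1]
\item Choose $x^0\in D$ and the parameters $\gamma_0,B,M,k_0$. Set $z:=z^0:=x^0$ and $k:=1$.
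\item Form $\varepsilon_k,M_k,\gamma_k,\tau_k$ and $G_k$ by \eqref{par} and \eqref{Gk}.
\item For each $d\in G_k$ in turn, run $\PG(x^0;H(z)-d,\tau_k,M_k)$. As soon as a run succeeds, replace $z$ by the point it returns and begin Step 3 again. If all runs fail, set $z^k:=z$.
\item Let $x^k$ be the point returned by $\PG(x^{k-1};H(z^k)+\gamma_k\varepsilon_k\one,\tau_k,M_k)$, whether or not this run succeeds.
\item Set $k:=k+1$ and go to Step 2.
\end{enumerate}

\noindent\textbf{Comments on Algorithm \ref{algo}.} One pass through Steps 2--4 is a \emph{stage}, and a replacement of $z$ is a \emph{move}. All points generated lie in $D$. Step 3 selects the limiting objective vector, and no convergence is claimed for the auxiliary points $z^k$. Step 4 produces the iterates $x^k$. The term $\gamma_k\varepsilon_k\one$ in its target allows for all later increases of individual objectives.

\subsection{Convergence analysis of Algorithm \ref{algo}}\label{sconv}
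Write $b^k=H(z^k)$.

\begin{lem}\label{lcert}
Under (A), every stage terminates, and the following hold.
\begin{enumerate}[(a)]
\item $b^k-b^l\in C_{\gamma_k}$ for $0\le k\le l$.
\item If $k\ge1$, $y\in D_{M_k}$ and $e=b^k-H(y)\in C_{\gamma_k}$, then $s(e)<\varepsilon_k$, $\ \|e\|_\infty<\varepsilon_k$ and $e\ge-\gamma_k\varepsilon_k\one$.
\item If $k\ge1$, $y\in D_{M_k}$ and $e=b^k-H(y)\ge-2\gamma_k\varepsilon_k\one$, then $s(e)<2\varepsilon_k$ and $\|e\|_\infty\le3\varepsilon_k$.
\end{enumerate}
\end{lem}
\begin{proof}
A move from $z$ to $z'$ in stage $k$ satisfies $H(z)-H(z')\ge d-\tau_k\one$ for some $d\in G_k$. By Lemma \ref{ltrial}(b),
\begin{equation}\label{move}
H(z)-H(z')\in C_{\gamma_{k-1}},\qquad s(H(z)-H(z'))\ge\frac{\varepsilon_k}{2m+2}.
\end{equation}
The cones are convex and nested, so all values $H(z)$ lie in the bounded set $Y_0$. Each stage therefore has finitely many moves. Adding the decrements of stages $k+1,\ldots,l$ gives (a).

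(b) Write $e=a-\gamma_ks(a)\one$ with $a\ge0$. By Lemma \ref{lcone}(a), the inequality $s(b^k)\le s(b^0)$ and \eqref{DM},
\[s(a)\le2s(e)\le2s(b^0-H(y))\le M_k.\]
Suppose that $s(a)\ge\varepsilon_k$. Lemma \ref{ltrial}(a) then gives $d\in G_k$ with $H(y)\le b^k-d$. By Lemma \ref{lpg}, the run $\PG(x^0;b^k-d,\tau_k,M_k)$ succeeds, contrary to the definition of $z^k$. Hence $s(a)<\varepsilon_k$, and Lemma \ref{lcone}(a) gives the three inequalities.

(c) If $s(e)\ge2\varepsilon_k$, then $(1-m\gamma_k)e_j+\gamma_ks(e)\ge0$ for all $j$. Thus $e\in C_{\gamma_k}$, which contradicts (b). So $s(e)<2\varepsilon_k$, and
\[-2\gamma_k\varepsilon_k\le e_j\le s(e)+2(m-1)\gamma_k\varepsilon_k\le3\varepsilon_k.\qedhere\]
\end{proof}

\subsubsection{Global convergence}

\begin{thm}\label{main}
Let the standing assumptions and (A) hold. Then the sequence $\{x^k\}$ generated by Algorithm \ref{algo} converges to a point $x^*\in D$ with the following properties.
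\begin{enumerate}[(i)]
\item The point $x^*$ is properly Pareto optimal for $OWC_{P(U)}$, with trade-off bound
\[1/\gamma_*\le\exp(5)\,(3m+3)^{k_0}/\gamma_0.\]
\item $H(x^0)-H(x^*)\in C_{\gamma_0}$. In particular, no objective exceeds its initial value by more than $2\gamma_0\,s(H(x^0)-H(x^*))$.
\item For all large $k$,
\[\|H(x^k)-H(x^*)\|_\infty\le4\varepsilon_k,\qquad \Gamma(x^k)\le6\varepsilon_k/\gamma_*.\]
If $D=D_M$ and $\operatorname{diam}D\le M$, then the first inequality and $\Gamma(x^k)\le3\varepsilon_k$ hold for every $k\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{The limiting value.} The sequence $s(b^k)$ is nonincreasing and bounded. By Lemmas \ref{lcert}(a) and \ref{lcone}(a), $\|b^k-b^l\|_\infty\le2s(b^k-b^l)$ for $k\le l$. Hence $b^k$ converges to some $b^*\in Y_0$, and
\begin{equation}\label{tail}
b^k-b^*\in C_{\gamma_k}\qquad(k\ge0).
\end{equation}
Since $b^*\in Y_0$, the set $X^*=\{y\in D:H(y)\le b^*\}$ is nonempty.

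\emph{Minimality.} Let $y\in D$ and $b^*-H(y)\in C_{\gamma_*}$. By \eqref{tail}, $b^k-H(y)\in C_{\gamma_k}$ for all $k$. For large $k$ we have $y\in D_{M_k}$, so Lemma \ref{lcert}(b) gives $\|b^k-H(y)\|_\infty<\varepsilon_k$. Letting $k\to\infty$ shows that
\begin{equation}\label{minimal}
y\in D,\quad b^*-H(y)\in C_{\gamma_*}\quad\Longrightarrow\quad H(y)=b^*.
\end{equation}
In particular $H=b^*$ on $X^*$. Every point of $X^*$ therefore has property (i), by Lemma \ref{lcone}(c) and \eqref{gstar}. It has property (ii) by \eqref{tail} with $k=0$ and Lemma \ref{lcone}(a).

\emph{Convergence of the iterates.} Let $y\in X^*$, and let $k\ge1$ be such that $y\in D_{M_k}$. By \eqref{tail} and Lemma \ref{lcert}(b),
\begin{equation}\label{speed}
s(b^k-b^*)<\varepsilon_k,\qquad\|b^k-b^*\|_\infty<\varepsilon_k,\qquad H(y)=b^*\le b^k+\gamma_k\varepsilon_k\one.
\end{equation}
The last inequality says that $y$ meets the target of Step 4. Lemma \ref{lpg} now gives, for each $y\in X^*$,
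\begin{equation}\label{fejer}
\|x^k-y\|\le\|x^{k-1}-y\|\quad\text{for all large }k.
\end{equation}
Thus $\{x^k\}$ is bounded. For a fixed $y\in X^*$ and all large $k$ we then have $\|x^{k-1}-y\|\le M_k$, so the run in Step 4 succeeds. As $\tau_k\le\gamma_k\varepsilon_k$, it follows that
\begin{equation}\label{upper}
H(x^k)\le b^k+2\gamma_k\varepsilon_k\one.
\end{equation}
Let $x^*$ be an accumulation point of $\{x^k\}$. By \eqref{upper}, $x^*\in X^*$. Taking $y=x^*$ in \eqref{fejer} shows that the whole sequence converges to $x^*$.

\emph{The estimates.} The bounded sequence $\{x^k\}$ satisfies $x^k\in D_{M_k}$ for large $k$. By \eqref{upper} and Lemma \ref{lcert}(c), $\|H(x^k)-b^k\|_\infty\le3\varepsilon_k$. Together with \eqref{speed}, this gives the first inequality in (iii).

Next let $y\in D$ satisfy $H(y)\le H(x^k)$, and put $e=b^*-H(y)$. Then $e\ge-4\varepsilon_k\one$. By \eqref{minimal}, either $e=0$ or $e\notin C_{\gamma_*}$. In both cases $s(e)\le4\varepsilon_k/\gamma_*$, by \eqref{cone}. Hence
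\[s(H(x^k)-H(y))\le4m\varepsilon_k+4\varepsilon_k/\gamma_*\le6\varepsilon_k/\gamma_*.\]

Finally, suppose that $D=D_M$ and $\operatorname{diam}D\le M$. Then every condition imposed above on $k$ holds for all $k\ge1$. Moreover, Lemma \ref{lcert}(c) applies to every $y\in D$ with $H(y)\le H(x^k)$. With \eqref{upper}, it gives $s(H(x^k)-H(y))\le2m\gamma_k\varepsilon_k+2\varepsilon_k\le3\varepsilon_k$.
\end{proof}

With the undilated cone, the same scheme works under the completeness condition of \cite{KMG}.

\begin{thm}\label{weak}
Let the standing assumptions and (C) hold. Run Algorithm \ref{algo} with $\gamma_k=0$, $\tau_k=\varepsilon_k$ and $G_k=\{2\varepsilon_k\one\}$. Then $\{x^k\}$ converges to a weak Pareto optimal point $x^*$ with $H(x^*)\le H(x^0)$.
\end{thm}
\begin{proof}
A move in stage $k$ lowers every objective by at least $\varepsilon_k$. By (C), every stage terminates, $b^k$ decreases to some $b^*$, and $X^*=\{y\in D:H(y)\le b^*\}$ is nonempty. Every $y\in X^*$ meets the target $b^k$ of Step 4, so Lemma \ref{lpg} gives \eqref{fejer}. As before, Step 4 succeeds for large $k$, and then $H(x^k)\le b^k+\varepsilon_k\one$. Hence $\{x^k\}$ has an accumulation point $x^*\in X^*$, and it converges to $x^*$ by \eqref{fejer}.

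Suppose that $y\in D$ and $H(y)<H(x^*)$. For large $k$ we have $y\in D_{M_k}$ and $H(y)\le b^k-2\varepsilon_k\one$. By Lemma \ref{lpg}, the last run of Step 3 in stage $k$ would succeed, a contradiction.
\end{proof}

\subsubsection{Complexity}
Return to the parameters \eqref{par} and the sets \eqref{Gk}. For $\varepsilon\in(0,1]$, let $K\ge1$ be the least index such that
\[\|H(x^k)-H(x^*)\|_\infty\le\varepsilon\quad\text{and}\quad\Gamma(x^k)\le\varepsilon\qquad\text{for all }k\ge K.\]
Let $\mathcal N(\varepsilon)$ be the total number of evaluations in stages $1,\ldots,K$, including those of failed runs.

\begin{thm}\label{rate}
Let the assumptions of Theorem \ref{main} hold.
\begin{enumerate}[(a)]
\item As $\varepsilon\downarrow0$,
\[\mathcal N(\varepsilon)=O\big(\varepsilon^{-2}\log^{2m+9}(1/\varepsilon)\big).\]
If $D=D_M$ and $\operatorname{diam}D\le M$, the implied constant depends only on $m,\gamma_0,B,M,k_0$.
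\item Suppose that $D=D_M$ and $\operatorname{diam}D\le M$. Let $\delta\in(0,1]$, and choose $\gamma_0=1/(2m)$, $k_0=m^2$ and $B=(3m+3)^{10/\delta}$. Then, for all $\varepsilon\in(0,1]$,
\[\mathcal N(\varepsilon)\le(3m+3)^{57/\delta}M^6\varepsilon^{-2-\delta}.\]
\end{enumerate}
\end{thm}
\begin{proof}
If \eqref{speed} holds at the index $k-1$, then $s(b^{k-1}-b^k)\le s(b^{k-1}-b^*)<B\varepsilon_k$. By \eqref{move}, stage $k$ then has at most $2(m+1)B$ moves. This applies to all large $k$. If $D=D_M$, it applies to all $k\ge2$, and stage $1$ has at most $(m+1)BM$ moves because $s(b^0-b^1)\le M/2$. In each of these cases the number of runs in stage $k$ is at most
\[\big(2(m+1)BM+1\big)|G_k|+1\le\rho BM|G_k|.\]
Since $(1+1/q_k)^{q_k}\ge2$, the number of values of $r$ in \eqref{Gk} is at most
\[1+q_k\log_2(MkB^k)\le3(q_k+1)MBk.\]
The number of vectors $\nu$ is $\binom{q_k+m-1}{m-1}$. Each run uses at most $2M^4k^4q_k^2\gamma_k^{-2}B^{2k}$ evaluations. The number $W_k$ of evaluations in stage $k$ therefore satisfies
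\begin{equation}\label{Wk}
W_k\le6\rho B^2M^6\,k^5\,Q_k\,\gamma_k^{-2}B^{2k},\qquad Q_k=(q_k+1)^3\binom{q_k+m-1}{m-1}\le(q_k+1)^{m+2}.
\end{equation}

(a) Since $\gamma_k\ge\gamma_*$ and $q_k\le mk^2$, we get $W_k=O(k^{2m+9}B^{2k})$. Theorem \ref{main}(iii) gives $B^K=O(1/\varepsilon)$, and summing over $k\le K$ proves the bound. If $D=D_M$ and $\operatorname{diam}D\le M$, then \eqref{Wk} holds for every $k$ and $B^K\le4B/\varepsilon$. This gives the stated dependence of the constant.

(b) For $k\le m^2$ we have $Q_k=8m$. For $k>m^2$ we have $q_k+1\le(k+1)^3$, $\ m+2\le3\sqrt k$ and $\ln(k+1)\le\sqrt k$, so that $Q_k\le\exp(9k)$. As $\rho\ge6$, both cases give $Q_k\le\rho^{6k}$. Also $k^5\le\rho^{2k}$, and $\gamma_k^{-2}\le4m^2\rho^{2k}$ by \eqref{gstar}. Using $24m^2\le\rho^3$ and $\rho^{10}=B^\delta$ in \eqref{Wk}, we obtain
\[W_k\le\rho^4B^2M^6B^{(2+\delta)k}.\]
Since $B^K\le4B/\varepsilon$,
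\[\mathcal N(\varepsilon)\le2\rho^4B^2M^6(4B/\varepsilon)^{2+\delta}\le\rho^7B^5M^6\varepsilon^{-2-\delta}\le\rho^{57/\delta}M^6\varepsilon^{-2-\delta}.\qedhere\]
\end{proof}

The exponent $2$ cannot be lowered by any deterministic method that sees the problem only through worst-case scenarios. This is the classical bound of Nemirovski and Yudin \cite{NY}, whose proof is recalled in the present setting.

\begin{prop}\label{lower}
Consider a deterministic method that returns a feasible point after $N$ queries, each answered by the worst-case values and by gradients of worst-case scenarios. There is an instance with linear scenario functions, $D=D_{4m}$ and $\operatorname{diam}D=2$, on which the returned point $w$ satisfies $\Gamma(w)\ge m/\sqrt{N+1}$.
\end{prop}
\begin{proof}
Let $D$ be the unit ball of $\R^{2N+2}$. Denote the queries by $w^1,\ldots,w^N$ and the returned point by $w^{N+1}$. Once $w^i$ is known, choose a unit vector $v^i$ orthogonal to $w^1,\ldots,w^i,v^1,\ldots,v^{i-1}$. For $i\le N$, answer for every objective with $\max_{l\le i}(v^l)^Tw^i$ and a maximizing $v^l$.

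Since $(v^l)^Tw^i=0$ for $l\ge i$, these answers are correct for $U=\{1,\ldots,N+1\}$ and $h_j(x,l)=(v^l)^Tx$. For this instance $H(w^{N+1})\ge0$. On the other hand, the feasible point $y=-\sum_lv^l/\sqrt{N+1}$ has $H(y)=-\one/\sqrt{N+1}$.
\end{proof}

\section{Examples}\label{s4}
The following comparisons are exact; no numerical experiments are reported. Recall that the method of \cite{KMG} has parameters $\beta\ge1$ and $\eta\in(0,1)$. At $x$, it minimizes $\beta\Theta_x(t)+\frac12\|t\|^2$ subject to $x+t\in D$, where
\[\Theta_x(t)=\max_{j,\xi}\{h_j(x,\xi)+\nabla_xh_j(x,\xi)^Tt-H_j(x)\}.\]
It then moves to $x+\alpha t$, with the largest $\alpha\in\{\frac12,\frac14,\ldots\}$ that passes an Armijo test. For $m=1$, this test is $H(x+\alpha t)\le H(x)+\alpha\eta\Theta_x(t)$. As in the analysis of \cite{KMG}, the method is run without a stopping tolerance.

\begin{example}[A limit that is not Pareto optimal]
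Let $D=[0,1]^2$ and $h(x,\xi)=(x_1,x_2)$. The direction of \cite{KMG} is $t=-\min\{x_1,x_2,\beta/2\}\one$, so $x_1-x_2$ never changes. From every starting point off the diagonal, that method misses the origin, which is the only Pareto optimal point. By Theorem \ref{main}, Algorithm \ref{algo} converges to the origin from every starting point.
\end{example}

\begin{example}[No limit, although $H$ is convex]
Let $m=1$, $\beta=1$, $D=[-1,1]^2$, $U=\{1,2\}$ and
\[h(x,1)=x_2^2/2,\qquad h(x,2)=x_2^2/2-g(x),\]
where $g\ge0$ is a $C^1$ function constructed below. Then $H(x)=x_2^2/2$ is convex, and (C) holds.

Choose $v_0\in(0,\frac12]$ with $v_0^2/4\le1-\eta$, and $p_0=0$. Define $x^k=(p_k,v_k)$ by
\[t^k=(\sigma_kv_k^2/2,\,-v_k^3),\qquad x^{k+1}=x^k+t^k/2,\qquad\sigma_k\in\{-1,1\}.\]
Then $v_{k+1}=v_k(1-v_k^2/2)$ decreases to $0$, which forces $\sum_kv_k^2=\infty$. Take $\sigma_k=1$ until $p_k\ge\frac12$, then $\sigma_k=-1$ until $p_k\le-\frac12$, and so on. The sequence $\{x^k\}$ does not converge, and both $x^k$ and $x^k+t^k$ lie in $D$.

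Put
\[\theta_k=\tfrac32v_k^4-2v_k^6>0,\quad a^k=2t^k+(0,2v_k),\quad \delta_k=v_k^3/4,\quad r_k=\min\{\delta_k/2,\ \theta_k/\|a^k\|\}.\]
Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ on the ball of radius $\frac12$ about $0$, and zero outside the unit ball. Define
\[g(x)=\sum_{k\ge0}\Big[\theta_k\,\chi\Big(\frac{x-x^k}{\delta_k}\Big)+(a^k)^T(x-x^k)\,\chi\Big(\frac{x-x^k}{r_k}\Big)\Big].\]
Each summand is nonnegative by the choice of $r_k$. The supports are disjoint because $v_k-v_{k+1}=2\delta_k>\delta_k+\delta_{k+1}$. The $k$th summand has $C^1$ norm $O(\theta_k/\delta_k+\|a^k\|)=O(v_k)$. Hence $g$ is $C^1$, with $g(x^k)=\theta_k$ and $\nabla g(x^k)=a^k$.

At $t=t^k$, both affine pieces of $\Theta_{x^k}$ equal $-v_k^4$, and the average of their gradients is $-t^k$. So $t^k$ solves the subproblem. The step $\alpha=\frac12$ is accepted, since
\[H(x^k+t^k/2)-H(x^k)=-v_k^4/2+v_k^6/8\le-\eta v_k^4/2.\]
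The method of \cite{KMG} thus generates the divergent sequence $\{x^k\}$. Convexity of the individual scenario functions, which is used in the analysis of \cite{KMG}, cannot therefore be replaced there by convexity of $H$. Algorithm \ref{algo} converges on this instance, using gradients only.
\end{example}

\begin{example}[Ratios]\label{exratio}
Let $D$ be compact. Let each $h_j(\cdot,\xi)$ be a ratio of affine functions, with coefficients continuous in $\xi$ and with denominator positive on $O\times U$. These functions are pseudoconvex, so Theorems \ref{main} and \ref{rate}(a) apply, again using gradients only.

Such problems cannot in general be reduced to known results by combining objectives. Take $H(x)=(x_1,-1/x_2)$ on $\{x_2>0\}$ and any $\lambda_1,\lambda_2>0$. The sublevel sets of $\lambda_1H_1+\lambda_2H_2$ have the form $\{x_1\le(c+\lambda_2/x_2)/\lambda_1\}$ and are not convex. So no positive weighted sum is quasiconvex. This includes the functions $(1-2\gamma)H_j+\gamma s(H)$ with $\gamma>0$, whose quasiconvexity would be needed to apply \cite{BBBC} with the cone $C_\gamma$.

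Weighted sums may also miss almost the whole front. Let $D=[0,1]$ and
\[H(x)=\Big(\frac{2x}{1+x},\ \frac{2(1-x)}{2-x}\Big).\]
Every point is Pareto optimal. Both objectives are strictly concave, so weighted sums are minimized only at the endpoints. The derivatives have opposite signs and absolute values in $[\frac12,2]$. For $x\ne x^0$, the vector $H(x^0)-H(x)$ therefore has one component $-\ell<0$ and the other at most $4\ell$. By \eqref{cone}, it lies outside $C_{\gamma_0}$ if $\gamma_0<\frac15$. Theorem \ref{main}(ii) then gives $x^*=x^0$, so every point of the front is a limit of Algorithm \ref{algo}.
\end{example}

\section{Conclusions}\label{s5}
A projected gradient method has been given for the objective-wise worst-case counterpart of an uncertain multiobjective problem. Compared with \cite[Theorem 3.5]{KMG}, the uncertainty set may be any compact set, and convexity is replaced by quasiconvexity of the worst-case objectives. Under condition (A), the limit is properly Pareto optimal and the objective values converge at a rate with the optimal exponent.

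The method requires exact worst-case scenarios, and it allows individual objectives to rise by the amount stated in Theorem \ref{main}(ii). Its constants have not been optimized. Under (C) alone, only weak Pareto optimality of the limit has been proved. It remains open whether a Pareto optimal limit can be guaranteed in that case, and whether the logarithmic factors in Theorem \ref{rate}(a) can be removed.

\end{document}
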